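# The Curse of Dimensionality in Polynomial-Time Additive Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive scoring functions with $\tau$-smooth components can be learned at the one-dimensional rate $n^{-\tau/(2\tau+1)}$, for instance by a Gibbs posterior built on the empirical AUC. We determine how much of this gain survives in polynomial time when the dimension $d$ is fixed. Assume that noisy sparse linear equations are hard up to their known algorithmic threshold. Then the best polynomial-time rate in a sharp oracle inequality is $n^{-\tau/(2\tau+D)}$ with $D=\min(\tau/2,1)\,d+O(1)$. For $\tau\ge2$, additivity therefore saves at most nine dimensions. In the well-specified additive model with a known Lipschitz link and $\tau\ge3$, it saves none. The standard noisy XOR conjecture alone rules out the dimension-free rates known for generalized additive models with an unknown link, even under a uniform design.

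## 1. Introduction

In bipartite ranking, one uses a labeled sample to build a score that places positive instances above negative ones. Performance is measured by the area under the ROC curve (AUC). Empirical AUC maximization was analyzed in [9]. Rates for smooth regression functions were obtained in [10, 20], and they deteriorate with the dimension.

The classical remedy is additive modelling, which by Stone's dimensionality reduction principle [24] restores one-dimensional rates. Guedj and Robbiano [14] brought this idea to ranking (see [19] for linear scores). For a Gibbs posterior over sparse additive scores, they state a sharp oracle inequality and the rate $n^{-\tau/(2\tau+1)}$. Dimension-free rates are also known when the regression function is an unknown smooth transform of an additive function, both for penalized least squares [17] and for deep networks [6, 21]. All these estimators are defined through nonconvex criteria. They are computed by MCMC or local optimization, with no bound on the running time.

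We ask whether any efficient procedure can have the same guarantees. The dimension and the smoothness are fixed, the active covariates are known, and the procedure may return any scoring function. Under a hardness assumption for noisy sparse linear equations, we obtain three answers.

* In a sharp oracle inequality, the effective dimension rises from $1$ to $\min(\tau/2,1)\,d+O(1)$. We prove both the upper and the lower bound.
* With a known Lipschitz link and $\tau\ge3$, the polynomial-time exponent is exactly $\tau/(2\tau+d)$, as if the index had no additive structure. The gap appears already for $d=2$.
* With an unknown $\beta$-smooth link and $\tau\geq 3$, the exponent is $\beta\tau/(d+O_{\beta,\tau}(1))$.

The closest earlier results concern problems whose dimension or alphabet grows. Daniely, Linial and Shalev-Shwartz [12] proved a gap between statistical and efficient sample complexity for halfspaces over sparse vectors, and we use their way of turning an improper learner into a test. Noisy sparse equations have been linked to tensor completion [4, 5] and to agnostic learning [11]. Periodic labels give hardness for single neurons [22] and halfspaces [25]. To our knowledge, no such gap was known for the fixed-dimensional smoothness classes considered here.

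The main difficulty is that a $\tau$-smooth function, seen at accuracy $M^{-\tau}$, carries only about $M$ bits. Storing one bit in each of $M$ intervals yields a parity problem, which spectral methods solve at effective dimension $d/2$. To reach $d$, we store the unknowns of a linear system in the slopes of the components, at several scales. The leading digits of a covariate select unknowns, and its trailing digits supply their coefficients.

Section 2 fixes the notation and Section 3 describes an efficient procedure. The results are stated in Section 4 and summarized in Section 5. All proofs are in Section 6.

## 2. Notation

Let $(X,Y)$ and $(X',Y')$ be independent with law $P$ on $[0,1]^d\times\{\pm1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=P[Y=1\mid X=x]$. The ranking risk, with ties counted as half an error, is
$$L(s)=\tfrac12P[Y\ne Y']-\tfrac12A(s),\qquad A(s)=\mathbb E\big[Y\operatorname{sign}(s(X)-s(X'))\big].\tag{1}$$
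By symmetry, $A(s)=\mathbb E[(\eta(X)-\eta(X'))\operatorname{sign}(s(X)-s(X'))]$. Hence $\eta$ is optimal, $A(\eta)=\mathbb E|\eta(X)-\eta(X')|$, and the excess risk satisfies
$$0\le\mathcal E(s):=L(s)-L(\eta)\le2\,\mathbb E|s(X)-\eta(X)|.\tag{2}$$

Throughout, $\tau\ge1$. With $r=\lceil\tau\rceil-1$, let $\|f\|_\tau$ be the maximum of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and of the $(\tau-r)$-Hölder constant of $f^{(r)}$. The additive class is
$$\mathcal S=\Big\{x\mapsto\sum_{j=1}^df_j(x_j):\ \|f_j\|_\tau\le1\Big\}.$$

Since ranks ignore scale, smoothness is useful only if the risk is continuous at the competitor. We call $s$ *stable* for $P$ if
$$L(s')\le L(s)+2\|s'-s\|_\infty\quad\text{for every }s'.$$
By (2), $\eta$ is stable. So is any $s$ with $P[|s(X)-s(X')|\le t]\le t$ for all $t$, whatever the labels. Stability is the sup-norm analogue of the Lipschitz bound that [14] derives from its Assumption 1. Any larger constant could replace $2$.

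The worst-case regret of a procedure $\hat s$ based on $n$ observations is
$$\mathcal R_n(\hat s)=\sup\big\{\mathbb EL(\hat s)-L(s):\ P\text{ arbitrary},\ s\in\mathcal S\text{ stable for }P\big\}.$$
A procedure is *efficient* if it is a randomized algorithm running in time $n^{O(1)}$, whose output can be evaluated in time $n^{O(1)}$. The exponent may depend on all fixed parameters. Such an algorithm reads polynomially many digits of its real inputs, so the samples in our reductions can be simulated with exponentially small error, which we ignore. The *effective dimension* is
$$D_{\rm poly}=\inf\big\{D>0:\ \text{some efficient }\hat s\text{ has }\mathcal R_n(\hat s)=O(n^{-\tau/(2\tau+D)})\big\}.$$

Constants $C$ depend only on fixed parameters, and $n\ge2$. "With high probability" means with probability tending to one.

## 3. Efficient estimation of the scoring function

We first learn a preference function, which need not be transitive, and then sort it.

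Let $D_0=\min(d,\tau\lceil d/2\rceil)$ and $Q=\lceil n^{\tau/(2\tau+D_0)}\rceil$. Round the covariates to a regular grid $\mathcal X$ with $Q^d$ points. We use one of two convex sets $\mathcal T\subset[-1,1]^{\mathcal X}$.

*Local relaxation, if $D_0=d$.* Cut $[0,1]^d$ into $\lceil Q^{1/\tau}\rceil^d$ equal cubes. Let $\mathcal P$ be the set of polynomials of degree less than $\tau$ with coefficients in $Q^{-1}\mathbb Z\cap[-C,C]$. Then $|\mathcal P|=Q^{O(1)}$. By Taylor's formula, for $C$ large enough, every $s\in\mathcal S$ is on each cube within $O(1/Q)$ of an additive member of $\mathcal P$.

Let $\mathcal F$ consist of the functions which, on each cube, equal $\operatorname{sign}(p(\cdot)-p'(x'))$ for some $p,p'\in\mathcal P$ and $x'\in\mathcal X$, chosen separately for each cube. Take $\mathcal T=\operatorname{conv}\mathcal F$. This is a product of polytopes with polynomially many vertices.

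*Spectral relaxation, if $D_0<d$.* View a function on $\mathcal X$ as a matrix whose rows are indexed by the first $\lceil d/2\rceil$ coordinates. Let $\mathcal T$ consist of the matrices with entries in $[-1,1]$ and max-norm at most $r_Q=\lceil\log_2(2Q^d)\rceil$. This means that the entries are $\langle a_u,b_v\rangle$ for vectors with $\|a_u\|^2,\|b_v\|^2\le r_Q$. Relaxing comparison matrices in this way goes back to [16]; see also [12, 23].

> **Algorithm 1.**
> 1. On the first $n_1=\lfloor n/2\rfloor$ observations, maximize $A_n(\psi)=n_1^{-2}\sum_{i,j}Y_i\psi(X_i,X_j)$ to accuracy $1/n$. The maximum is over antisymmetric $\psi$ with $\psi(\cdot,x')\in\mathcal T$ for all $x'\in\mathcal X$. Call the result $\hat\psi$.
> 2. Draw an antisymmetric $\tilde\psi$ with values $\pm1$ off the diagonal and mean $\hat\psi$.
> 3. Start from the single block $\mathcal X$. For each remaining covariate $Z$ in turn, split the block containing $Z$ into three consecutive blocks, on which $\tilde\psi(\cdot,Z)$ equals $-1$, $0$ and $1$.
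> 4. Return the position $\hat s(x)$ of the block containing $x$.

Step 1 is a linear or semidefinite program of polynomial size. Step 3 is a population version of the QuickSort reduction of Ailon and Mohri [1].

## 4. Oracle inequalities and lower bounds

We start with the statistical benchmark, which is a variant of the results of [14].

**Theorem 1.** *Let $\epsilon=n^{-\tau/(2\tau+1)}$ and let $\mathcal N$ be a minimal sup-norm $\epsilon$-net of $\mathcal S$. Draw $\hat s\in\mathcal N$ with probability proportional to $\exp(-n\epsilon L_n(s))$, where $L_n$ is the empirical ranking risk. Then $\mathcal R_n(\hat s)\le Cn^{-\tau/(2\tau+1)}$.*

**Theorem 2.** *Algorithm 1 is efficient and satisfies $\mathcal R_n(\hat s)\le Cn^{-\tau/(2\tau+D_0)}\log n$.*

The local relaxation makes no use of additivity. It has the same guarantee against all stable $\tau$-smooth scores of $d$ variables.

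### 4.1 A hardness assumption

Fix $\theta\in[0,1]$ and an integer $k$. For $N\ge2$, let $q$ be the smallest prime with $q\ge N^\theta$, so that $q\le2N^\theta$. Draw independent uniform unknowns $a_h(i)\in\mathbb F_q$, for $1\le h\le k$ and $0\le i<N$.

An *equation* consists of independent uniform indices $i_1,\dots,i_k$, independent uniform nonzero coefficients $c_1,\dots,c_k\in\mathbb F_q$, and a right-hand side $y$. Its true value is
$$z=\sum_{h=1}^kc_h\,a_h(i_h).$$
In the *planted* model, $y=z$ with probability $1/2$, and $y$ is uniform otherwise. In the *null* model, $y$ is always uniform. Equations are independent given the unknowns.

**Assumption LPN($\theta$).** *For every $\gamma\in(0,1)$ and every sufficiently large fixed $k$, no randomized algorithm running in time $N^{O(1)}$ distinguishes the two models, with error probability tending to zero, from*
$$m=\big\lfloor N^{(1-\gamma)(1+\theta)k/2}\big\rfloor\tag{3}$$
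*equations.*

LPN(0) is the standard conjecture that noisy $k$-XOR is hard below $N^{k/2}$ equations [2, 11, 13]. Arranging the unknowns in $k$ groups costs nothing, since a constant fraction of unrestricted equations meets every group.

For $\theta>0$ the assumption allows more equations and has been studied less. It says that the threshold $(Nq)^{k/2-O(1)}$ reached by spectral methods [18] cannot be substantially lowered. The following unconditional fact supports it.

**Lemma 1.** *If $k>4/\gamma$, then with high probability every set of at most $N^{\gamma/4}$ left-hand sides is linearly independent.*

Given such left-hand sides, polynomials of degree at most $N^{\gamma/4}$ in the indicators of the right-hand sides have the same mean in both models. The lemma also shows that LPN($\theta$) follows from the conjecture of [3] that noisy sparse codes with large dual distance are pseudorandom.

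### 4.2 The effective dimension

**Theorem 3.** *Let $0\le\theta\le\min(1,\tau-1)$. Under LPN($\theta$),*
$$D_{\rm poly}\ge\tfrac{1+\theta}2\,(d-9).$$

Combining Theorems 2 and 3 gives our main result.

**Corollary 1.** *Let $\kappa=\min(\tau/2,1)$. Under LPN($2\kappa-1$),*
$$\kappa(d-9)\le D_{\rm poly}\le\min\{d,\ \kappa(d+1)\}.$$
*In particular, $d-9\le D_{\rm poly}\le d$ for every $\tau\ge2$.*

Between $\tau=1$ and $\tau=2$ there is a plateau. For $d\ge10$ the best efficient exponent stays between $2/(d+5)$ and $2/(d-5)$, so additional smoothness is almost useless in this range.

LPN(0) alone gives $D_{\rm poly}>1$ for all $\tau\ge1$ and $d\ge12$. Under that conjecture, no choice of prior, temperature and polynomial-time sampler can reproduce Theorem 1 in these dimensions.

### 4.3 Rates of convergence with a link function

The obstruction is not caused by misspecification. For $\beta\ge1$, let $\mathcal G$ be the set of laws $P$ such that
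$$\eta=G\circ s,\qquad s\in\mathcal S,\quad G:\mathbb R\to[0,1],\quad\|G\|_\beta\le1.$$
As in [17, 21], the link need not be monotone. It is *known* if the procedure may evaluate $G$. A procedure *has exponent* $a$ if $\sup_{P\in\mathcal G}\mathbb E\,\mathcal E(\hat s)\le n^{-a+o(1)}$.

**Theorem 4.** *(i) Without a time constraint, the exponent $\sigma/(2\sigma+1)$ is attainable, where $\sigma=\tau$ if the link is known and $\sigma=\min(\beta,\tau)$ otherwise.*

*(ii) If the link is known, an efficient procedure has exponent $\tau/(2\tau+d)$.*

*(iii) If it is unknown, an efficient procedure has exponent $\beta\tau/(2\beta\tau+d+\lceil\beta\rceil\beta\tau)$.*

Part (i) is classical and is included for comparison.

**Theorem 5.** *Let $0\le\theta\le\min(1,(\tau-1)/2)$. Under LPN($\theta$), no efficient procedure has exponent larger than*
$$\frac{\beta\tau}{2\beta\tau+(1+\theta)d/2},$$
*even if the link is known.*

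**Corollary 2.** *Let $\tau\ge3$ and $\beta=1$, with a known link. Under LPN(1), the best exponent of an efficient procedure is exactly $\tau/(2\tau+d)$, in every dimension.*

The laws used for Theorem 5 have discrete designs. The next result needs neither such designs nor large fields.

**Theorem 6.** *Under LPN(0), no efficient procedure has exponent larger than $\beta\tau/(\beta\tau+d/2)$, even if the link is known and $X$ is uniform on $[0,1]^d$.*

For example, with Lipschitz components and a Lipschitz link, the rate $n^{-1/3}$ is out of reach as soon as $d\ge5$. By (2), Theorems 5 and 6 also apply to the estimation of $\eta$ in $L^1(\mu)$ or $L^2(\mu)$. They cover any neural network trained in polynomial time on binary responses.

## 5. Conclusion

The table lists exponents $a$ in the rate $n^{-a}$. The first two rows assume $d\ge10$, and $\sigma=\min(\beta,\tau)$.

| Setting | Attained in unlimited time | Attained efficiently | Limit for efficient procedures | Assumption |
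|---|---|---|---|---|
| Oracle inequality, $1\le\tau\le2$ | $\frac{\tau}{2\tau+1}$ | $\frac2{d+5}$ | $\frac2{d-5}$ | LPN($\tau-1$) |
| Oracle inequality, $\tau\ge2$ | $\frac{\tau}{2\tau+1}$ | $\frac{\tau}{2\tau+d}$ | $\frac{\tau}{2\tau+d-9}$ | LPN(1) |
| Known Lipschitz link, $\tau\ge3$ | $\frac{\tau}{2\tau+1}$ | $\frac{\tau}{2\tau+d}$ | $\frac{\tau}{2\tau+d}$ | LPN(1) |
| Unknown link, $\tau\ge3$ | $\frac{\sigma}{2\sigma+1}$ | $\frac{\beta\tau}{(2+\lceil\beta\rceil)\beta\tau+d}$ | $\frac{\beta\tau}{2\beta\tau+d}$ | LPN(1) |

When $\eta$ itself is additive, least squares attains the one-dimensional rate efficiently. Our results show that this depends on the exact form of the model. It fails if one asks for a sharp oracle inequality, and it fails if one allows a general Lipschitz link.

The lower bounds are conditional. Except in the third row, we have determined the dependence on $d$ only up to an additive constant.

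## 6. Proofs

### Proof of Lemma 1

Fix $e$ equations and $e$ nonzero multipliers, and consider the resulting combination within one group of unknowns. It vanishes only if the $e$ indices form $v\le e/2$ classes of equal values, with coefficients summing to zero in each class.

There are at most $e^e$ partitions into classes. One with $v$ classes contributes probability at most $N^{v-e}(q-1)^{-v}$. Put $q'=\min(q-1,N)\ge N^\theta/2$. The combination then vanishes in this group with probability at most $(e^2/(Nq'))^{e/2}$.

The $k$ groups are independent. A union bound therefore bounds the probability of a short dependency by
$$\sum_{1\le e\le N^{\gamma/4}}\Big[mq\Big(\frac{e^2}{Nq'}\Big)^{k/2}\Big]^e\le\sum_{e\ge1}\big(CN^{1-\gamma k/4}\big)^e\to0.\qquad\square$$

### Proof of Theorem 1

The Kolmogorov–Tikhomirov entropy bound gives $\log|\mathcal N|\le C\epsilon^{-1/\tau}=Cn\epsilon^2$. By Hoeffding's inequality for U-statistics, $\mathbb E\max_{\mathcal N}|L_n-L|\le C\epsilon$. By the Gibbs variational formula, the posterior mean of $L_n$ is at most $\min_{\mathcal N}L_n+\log|\mathcal N|/(n\epsilon)$. Hence $\mathbb EL(\hat s)\le\min_{\mathcal N}L+C\epsilon$. Finally, stability gives $\min_{\mathcal N}L\le L(s)+2\epsilon$. $\square$

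### Proof of Theorem 2

For a preference function $\psi$, write $A(\psi)=\mathbb E[Y\psi(X,X')]$, with the covariates rounded to $\mathcal X$.

*Approximation.* Each $s\in\mathcal S$ is uniformly within $C/Q$ of a function $s'$ of the rounded covariate such that $\psi'(x,x')=\operatorname{sign}(s'(x)-s'(x'))$ is feasible. In the local case, take $s'$ piecewise in $\mathcal P$.

In the spectral case, take the restriction of $s$ to $\mathcal X$. Then $\psi'(\cdot,x')$ is a matrix of the form $\operatorname{sign}(\alpha_u-\alpha'_v)$. Replace the numbers $\alpha_u,\alpha'_v$ by their ranks among the distinct values, written with $r_Q$ bits. The sign is the sum, over bit positions, of
$$\mathbf 1\{\text{all higher bits agree}\}\,(\text{bit of }\alpha_u-\text{bit of }\alpha'_v).$$
Each term is an inner product of two signed coordinate vectors, so the max-norm is at most $r_Q$.

In both cases, stability gives $A(\psi')\ge A(s)-C/Q$.

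*Estimation.* Let $\nu$ be the signed measure $(2\eta-1)\mu$, and let $\nu_n,\mu_n$ be the empirical versions of $\nu,\mu$. Then
$$A_n(\psi)-A(\psi)=\iint\psi\,d(\nu_n-\nu)\,d\mu_n+\iint\psi\,d\nu\,d(\mu_n-\mu).$$
For feasible $\psi$, antisymmetry bounds this in absolute value by
$$\Delta=\sup_{T\in\mathcal T}|(\nu_n-\nu)T|+\sup_{T\in\mathcal T}|(\mu_n-\mu)T|.$$
In the local case, $\log|\mathcal F|\le CQ^{d/\tau}\log n$. In the spectral case, Grothendieck's inequality places $\mathcal T$ inside $2r_Q$ times the convex hull of the rank-one sign matrices [23]. There are at most $4^{Q^{\lceil d/2\rceil}}$ of these. Hoeffding's maximal inequality gives, in both cases,
$$\mathbb E\Delta\le C\sqrt{Q^{D_0/\tau}/n}\,\log n\le C(\log n)/Q.$$
Thus $\mathbb EA(\tilde\psi)=\mathbb EA(\hat\psi)\ge A(s)-C(\log n)/Q$.

*Sorting.* After $t$ pivots, let $\psi_t$ follow the order of the blocks across blocks, and equal $\tilde\psi$ within blocks. A pivot $z$ changes $\psi_t(x,x')$ exactly when $x,x',z$ lie in one block and form a directed triangle of $\tilde\psi$. The change is then $-2\tilde\psi(x,x')$.

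In such a triangle, $\tilde\psi(x,z)=-\tilde\psi(x,x')$. For fixed $x$, the change is therefore antisymmetric in $(x',z)$ and has mean zero under $\mu\otimes\mu$. Hence $\mathbb EA(\psi_t)=\mathbb EA(\tilde\psi)$.

For a block $E$, let $u(E)=P[X,X'\in E,\ X\ne X']\le\mu(E)^2$, and put $u_t=\sum_Eu(E)$. Among three points of a block, not all equal, at least one separates the other two when used as a pivot. The conditional expected decrease of $u_t$ is therefore at least
$$\tfrac13\sum_E\mu(E)u(E)\ge\tfrac13\sum_{E:\,\mu(E)>0}\frac{u(E)^2}{\mu(E)}\ge\tfrac13u_t^2.$$
With Jensen's inequality, this gives $\mathbb Eu_t\le3/t$. At the last step, $t\ge n/2$ and $|A(\hat s)-A(\psi_t)|\le u_t$. The theorem follows from (1). $\square$

### Two lemmas for the lower bounds

The first lemma embeds sparse linear forms in a smooth function of one variable. Reading an inner product from the digits of a single product is Kronecker substitution, and a similar packing trades dimension for modulus in [7]. Here the digits of the slope are spread over different spatial scales, which keeps the Hölder norm small. We identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

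**Lemma 2.** *Fix $H\ge1$. Let $q\le2N$, and let $b$ be a positive multiple of $q$ with $b\le CN^{\tau-1}$. There are explicit points $x(\mathbf i,\mathbf c)\in[0,1]$, for $\mathbf i\in\{0,\dots,N-1\}^H$ and $\mathbf c\in\mathbb F_q^H$, with the following property. For every table $(a_h(i))_{h\le H,\,i<N}$, there is a function $F$ with*
$$\|F\|_\infty\le C(Nb)^H,\qquad\|F\|_\tau\le CN^{\tau H+1},$$
*such that, for all $\mathbf i$ and $\mathbf c$,*
$$F(x(\mathbf i,\mathbf c))\in\frac1q\sum_{h=1}^Hc_ha_h(i_h)+\mathbb Z+[0,Hq/b].$$

*Proof.* Let $B=3N$ and define
$$\xi(i_1,\dots,i_h)=\sum_{l\le h}3i_lB^{-l},\qquad u=\frac1q\sum_{l=1}^Hc_lb^{l-H},\qquad x(\mathbf i,\mathbf c)=\xi(\mathbf i)+uB^{-H}.$$
Since $b\ge q$, we have $0\le u<1$. It follows that, for $0\le h\le H$,
$$0\le x(\mathbf i,\mathbf c)-\xi(i_1,\dots,i_h)<B^{-h}.\tag{4}$$
Fix a smooth $\varphi$ supported in $(-1,2)$ with $\varphi(t)=t$ on $[0,1]$, and set
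$$F(x)=\sum_{h=1}^H(Bb)^{H-h}\sum_{i_1,\dots,i_h}a_h(i_h)\,\varphi\big(B^h(x-\xi(i_1,\dots,i_h))\big).$$

At level $h$, the centers are distinct multiples of $3B^{-h}$, so the bumps have disjoint supports. This level has sup norm at most $Cq(Bb)^{H-h}$ and Hölder norm at most $Cq(Bb)^{H-h}B^{h\tau}$. Both norm bounds follow, because $q\le\min(b,2N)$ and $Bb\le CN^\tau$.

Now let $x=x(\mathbf i,\mathbf c)$. By (4), the only bump that contributes at level $h$ is the one indexed by the prefix of $\mathbf i$, and $x$ lies in its linear part. Its contribution is $a_h(i_h)\,b^{H-h}(J+u)$ for an integer $J$. Modulo one, this equals
$$\frac{a_h(i_h)}q\sum_{l=1}^Hc_l\,b^{l-h}.$$
The terms with $l>h$ are integers, since $q$ divides $b$. The term $l=h$ is $c_ha_h(i_h)/q$. The terms with $l<h$ are nonnegative and sum to at most $(q-1)/(b-1)\le q/b$. Summing over $h$ concludes the proof. $\square$

We apply Lemma 2 to $d'$ coordinates, with $k=d'H$ and $H$ groups of unknowns per coordinate. Equation $\ell$ then gives a point $x_\ell\in[0,1]^{d'}$, computable from its left-hand side. The unknowns give an additive function $F(x)=\sum_jF_j(x_j)$ such that
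$$F(x_\ell)\in z_\ell/q+\mathbb Z+[0,kq/b],\qquad\ell=1,\dots,m.\tag{5}$$

The second lemma bounds what a procedure can gain by memorizing weak labels.

**Lemma 3.** *Let $(y_\ell,Z_\ell)$, $\ell\le m$, be independent pairs. Suppose that the conditional laws of $Z_\ell$ given any two values of $y_\ell$ are within total variation distance $\rho_\ell$. Let $g$ be a complex function with $|g|\le1$. Let $w_\ell$, with $|w_\ell|\le1$, depend only on $Z_1,\dots,Z_m$ and on independent randomness. Then*
$$\mathbb E\Big|\frac1m\sum_\ell\big(g(y_\ell)-\mathbb Eg(y_\ell)\big)w_\ell\Big|\le\frac2m\sum_\ell\rho_\ell+\frac1{\sqrt m}.$$

*Proof.* Put $\bar g_\ell=\mathbb E[g(y_\ell)\mid Z_\ell]$. Given all the $Z_\ell$ and the extra randomness, the variables $(g(y_\ell)-\bar g_\ell)w_\ell$ are independent and centered, with variance at most one. Their average contributes at most $m^{-1/2}$. Moreover, $\mathbb E|\bar g_\ell-\mathbb Eg(y_\ell)|$ is at most the $L^1$ distance between the law of $(y_\ell,Z_\ell)$ and the product of its marginals. That distance is at most $2\rho_\ell$. $\square$

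By Pinsker's inequality, two vectors of $r$ independent signs whose means all lie in $[-\delta,\delta]$, with $\delta\le1/2$, have laws at total variation distance at most
$$C\delta\sqrt r.\tag{6}$$

### Proof of Theorem 3

Write $\kappa=(1+\theta)/2$. Suppose that an efficient $\hat s$ has $\mathcal R_n=O(n^{-\tau/(2\tau+D)})$ with $0<D<\kappa(d-9)$. We build a test contradicting LPN($\theta$).

*Parameters.* Use (5) with $d'=d-1$ and $b=8kq$. This is allowed because $\theta\le\tau-1$. Choose an integer $W\asymp N^{2\kappa H}$ such that $\|F\|_\infty\le W-1$ for every value of the unknowns. With $m$ as in (3), put
$$\epsilon=N^{-\tau H-2},\qquad\delta=\epsilon W,\qquad n=\big\lfloor m\,\epsilon^{-2}W^{-4}/N\big\rfloor.$$
Then $\delta\to0$ and
$$\log_Nn=H\big[2\tau+(1-\gamma)\kappa(d-1)-8\kappa\big]+3+o(1).$$
We may therefore fix $\gamma$ small and then $H$ large so that the assumption applies and
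$$\mathcal R_n=o(\epsilon),\qquad W/\sqrt m\to0.\tag{7}$$
The second relation uses $d\ge10$.

*The law $P$.* With probability $1/2$, let $X=x_*:=(0,\dots,0,1)$, with a fair label. Otherwise, draw $\ell$ uniformly in $\{1,\dots,m\}$ and $U$ uniformly in $[-W,W]$. Set $X=(x_\ell,(1+U/W)/4)$, and give the label the mean
$$\delta\sin\big(2\pi(U+y_\ell/q)\big).$$
The equations alone suffice to sample from $P$.

*The test.* Let $\bar A$ be the expectation of $A(\hat s)$ given the equations, when $\hat s$ is trained on $n$ draws from $P$. Average $\lceil\epsilon^{-3}\rceil$ independent copies of $Y\operatorname{sign}(\hat s(X)-\hat s(X'))$, each with a new training sample and a new test pair. This takes time $N^{O(1)}$, and with high probability estimates $\bar A$ within $o(\epsilon)$. Declare "planted" if the estimate exceeds $\epsilon/160$.

*Planted model.* For $t\in\{0,1/2\}$, choose $f_t$ such that
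$$f_t(v)=W(4v-1)\ \text{on }[0,1/2],\qquad f_t(1)=t-F(0,\dots,0),\qquad\|f_t\|_\tau\le CW.$$
Let $s_t(x)=\epsilon\big(F(x_1,\dots,x_{d-1})+f_t(x_d)\big)$. By Lemma 2, $\pm s_t\in\mathcal S$ for large $N$. This score equals $\epsilon t$ at $x_*$ and $\epsilon(F(x_\ell)+U)$ on the rest of the support.

We check stability. Given $\ell$ and $X\ne x_*$, the variable $s_t(X)$ is uniform on an interval of length $2\delta$. The label mean vanishes at $x_*$ and is bounded by $\delta$ elsewhere. So $\|s'-s_t\|_\infty\le r$ implies
$$|A(s')-A(s_t)|\le2\delta\,P\big[X\ne x_*,\ |s_t(X)-s_t(X')|\le2r\big]\le2r.$$
Thus $s_t$ and $-s_t$ are stable.

Only pairs with $X\ne x_*$ and $X'=x_*$ contribute to $A(s_0)-A(s_{1/2})$. Hence
$$\begin{aligned}A(s_0)-A(s_{1/2})&=\frac{\delta}{4Wm}\sum_\ell\int_0^{1/2}\sin\big(2\pi(v-F(x_\ell)+y_\ell/q)\big)\,dv\\&=\frac{\epsilon}{4\pi m}\sum_\ell\cos\big(2\pi(y_\ell/q-F(x_\ell))\big).\end{aligned}$$
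Given the unknowns and the left-hand sides, the cosines are independent. By (5), with $kq/b=1/8$, each has mean at least $\frac12\cos(\pi/4)>1/3$. With high probability the difference is therefore at least $\epsilon/(12\pi)$.

On this event, one of the stable scores $s_0$ and $-s_{1/2}$ has $A\ge\epsilon/80$. By (1) and (7), $\bar A\ge\epsilon/80-o(\epsilon)$.

*Null model.* Let $R(x)=\int\operatorname{sign}(\hat s(x)-\hat s(x'))\,\mu(dx')$, and note that $\mu$ does not depend on the right-hand sides. Then
$$A(\hat s)=\frac{\delta}{2m}\operatorname{Im}\sum_\ell e^{2\pi\mathrm iy_\ell/q}\,w_\ell,\qquad w_\ell=\mathbb E_U\big[e^{2\pi\mathrm iU}R\big(x_\ell,(1+U/W)/4\big)\big].$$
Condition on the left-hand sides, and on the covariates and indices $\ell$ of the training sample. Let $Z_\ell$ be the vector of the $r_\ell$ training labels generated from equation $\ell$. By (6), Lemma 3 applies with $\rho_\ell=C\delta\sqrt{r_\ell}$. Since $\sum_\ell r_\ell\le n$ and $\mathbb Ee^{2\pi\mathrm iy_\ell/q}=0$,
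$$\mathbb E|\bar A|\le C\delta\Big(\delta\sqrt{\frac nm}+\frac1{\sqrt m}\Big)\le C\epsilon\Big(\frac1{\sqrt N}+\frac W{\sqrt m}\Big)=o(\epsilon).$$
By Markov's inequality, the test is also correct with high probability in the null model. This is the desired contradiction. $\square$

### Proof of Theorem 4

We use Theorem 11.5 of [15]. If $\hat\eta$ is the truncated least squares estimator, for the responses $(1+Y_i)/2$, over a class $\mathcal H$ of VC-subgraph dimension at most $V\ge1$, then
$$\mathbb E\|\hat\eta-\eta\|_{L^2(\mu)}^2\le2\inf_{h\in\mathcal H}\|h-\eta\|^2_{L^2(\mu)}+CV(\log n)/n.\tag{8}$$
In each case we take $\hat s=\hat\eta$ and conclude with (2).

(i) Take a sup-norm $\epsilon$-net of the model. Since $G$ is Lipschitz, $V\le C\epsilon^{-1/\sigma}$. Choose $\epsilon=n^{-\sigma/(2\sigma+1)}$.

(ii) Use the cubes and the set $\mathcal P$ of Section 3, with $Q=\lceil n^{\tau/(2\tau+d)}\rceil$. Let $\mathcal H$ consist of the functions equal to some $G\circ p$, $p\in\mathcal P$, on each cube. The uniform approximation error is $O(1/Q)$, and $V\le CQ^{d/\tau}\log n$. Least squares reduces to an enumeration of $\mathcal P$ on each cube, and (8) gives the exponent.

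(iii) Let $\epsilon=1/Q$ and $\delta=\epsilon^\beta$, with $Q$ to be chosen. On a cube, write $s=p+\sum_jr_j(x_j)$, where $p\in\mathcal P$ and each $r_j$ is $C$-Lipschitz with $|r_j|\le C\epsilon$. Taylor's formula gives
$$G(s)=\sum_{0\le l<\beta}\frac{G^{(l)}(p)}{l!}\Big(\sum_jr_j\Big)^l+O(\delta).$$
After expansion, each term is a multiple of $G^{(l)}(p)\,r_{j_1}\cdots r_{j_l}$. It depends only on $p(x)$ and on at most $\lceil\beta\rceil-1$ coordinates.

Round these arguments to a grid of mesh $\delta$, keeping the coordinates in the cube. This changes the term by $O(\delta+\epsilon^l\delta^{\min(1,\beta-l)})=O(\delta)$. So $\eta$ is within $O(\delta)$ of the span $V_p$ of the step functions of such sets of arguments. This space has dimension at most $C\delta^{-\lceil\beta\rceil}$.

Let $\mathcal H$ consist of the functions that belong to some $V_p$ on each cube. Least squares reduces to polynomially many linear regressions. By Sauer's lemma, the union of the $V_p$ on one cube has VC-subgraph dimension at most $C(\delta^{-\lceil\beta\rceil}+\log|\mathcal P|)$. These dimensions add over the cubes, so $V\le C\delta^{-d/(\beta\tau)-\lceil\beta\rceil}$. Choose $Q$ so that $\delta^{2+\lceil\beta\rceil+d/(\beta\tau)}\asymp1/n$, and apply (8). $\square$

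### Proof of Theorem 5

Suppose that an efficient $\hat s$ has a larger exponent. Use (5) with $d'=d$ and $b=4kq^2$, which is allowed because $2\theta\le\tau-1$. Put
$$\epsilon=N^{-\tau H-2},\qquad\delta=(\epsilon/N^2)^\beta,\qquad n=\lfloor m\delta^{-2}/N\rfloor.$$
Up to terms bounded uniformly in $H$,
$$\log_N(1/\delta)=H\beta\tau,\qquad\log_Nn=H\big[2\beta\tau+(1-\gamma)(1+\theta)d/2\big].$$
Fix $\gamma$ small and then $H$ large, so that the worst-case expected excess risk of $\hat s$ is $o(\delta)$.

*A well-specified law.* Let $g(z)=\cos(2\pi z/q)$. Fix an efficiently computable smooth function $\chi$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Set
$$G(t)=\frac12+\frac\delta2\sum_{z\in\mathbb Z}g(z)\,\chi(qt/\epsilon-z).$$
The second term has $\beta$-Hölder norm $O(\delta(q/\epsilon)^\beta)=o(1)$. So $G$ is an admissible link, and it does not depend on the unknowns. Also $s=\epsilon F\in\mathcal S$ for large $N$.

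By (5), $qF(x_\ell)\in z_\ell+q\mathbb Z+[0,1/4]$. Therefore
$$2G(s(x_\ell))-1=\delta g(z_\ell)$$
holds exactly. Let $P\in\mathcal G$ be the law with regression function $G\circ s$ and design $m^{-1}\sum_\ell\delta_{x_\ell}$.

*Removing the noise.* We know $y_\ell$ but not $z_\ell$, so we use a rejection kernel in the spirit of [8]. Draw $n$ uniform indices, and let $r_\ell$ count the occurrences of $\ell$. With high probability, all $r_\ell\le2n/m$, so that $r_\ell\delta^2\le2/N$. We condition on indices with this property.

Fix $\ell$. Let $\Lambda_z$ be the law of $r_\ell$ independent signs with mean $\delta g(z)$. Define
$$\bar\Lambda=q^{-1}\sum_z\Lambda_z,\qquad K_y=2\Lambda_y-\bar\Lambda.$$
The signed measures $K_y$ have total mass one, and
$$\frac12K_z+\frac1{2q}\sum_yK_y=\Lambda_z.\tag{9}$$

The negative part of $K_y$ has mass at most $\max_z\Lambda_z\{\Lambda_z>2\Lambda_y\}$. Under $\Lambda_z$, the ratio $\log(\Lambda_z/\Lambda_y)$ is a sum of $r_\ell$ independent terms of size $O(\delta)$ and mean $O(\delta^2)$. By Hoeffding's inequality, the negative mass is at most $e^{-N/C}$.

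Let $\tilde K_y$ be the normalized positive part of $K_y$, so that $\|\tilde K_y-K_y\|_1\le2e^{-N/C}$. To sample from it, draw from $\Lambda_y$ and accept with probability $(1-\bar\Lambda/(2\Lambda_y))_+$. Each trial succeeds with probability at least $1/2$, so $N$ trials suffice except with probability $2^{-N}$.

Draw the labels at $x_\ell$ from $\tilde K_{y_\ell}$, independently over $\ell$. By (9), in the planted model and given the unknowns and left-hand sides, the resulting sample is within total variation $o(1)$ of $P^{\otimes n}$.

*The test.* Train $\hat s$ on this sample and compute
$$R_\ell=\frac1m\sum_{\ell'}\operatorname{sign}(\hat s(x_\ell)-\hat s(x_{\ell'})),\qquad T=\frac1m\sum_\ell g(y_\ell)R_\ell.$$
By (6), any two laws $\tilde K_y$ are within total variation $C/\sqrt N$. Apply Lemma 3 conditionally on the unknowns, the left-hand sides and the indices. In the null model it gives $T\to0$ in probability. In the planted model, the conditional mean of $g(y_\ell)$ is $g(z_\ell)/2$, and it gives
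$$T=\frac{A(\hat s)}{2\delta}+o_P(1)=\frac{A(\eta)}{2\delta}+o_P(1).$$
The last step is Markov's inequality for the nonnegative excess risk.

It remains to bound $A(\eta)$ from below. Since $|g|\le1$,
$$A(\eta)=\frac{\delta}{2m^2}\sum_{\ell,\ell'}|g(z_\ell)-g(z_{\ell'})|\ge\frac\delta2\,\hat v,$$
where $\hat v$ is the empirical variance of the $g(z_\ell)$. Two distinct equations have independent uniform true values unless their first indices coincide, which has probability $1/N$. For uniform $z$, $\mathbb Eg(z)=0$ and $\mathbb Eg(z)^2\ge1/2$. Chebyshev's inequality thus gives $\hat v\ge1/2-o_P(1)$.

So $T\ge1/8-o_P(1)$ in the planted model. Comparing $T$ with $1/16$ contradicts LPN($\theta$). $\square$

### Proof of Theorem 6

Here $q=2$. Take $k=dH$ and $M=2N^H$, and write $a_{j,h}$, $h\le H$, for the groups of unknowns attached to coordinate $j$. We use the constant-modulus waveform known in digital communications as minimum-shift keying, with a smooth pulse.

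*The components.* For $0\le l<M$, let $i_1,\dots,i_H$ be the base-$N$ digits of $\lfloor l/2\rfloor$. Set $\alpha_j(l)=(-1)^{\sum_ha_{j,h}(i_h)}$, and extend $\alpha_j$ with period $M$. Let $\omega_l=1$ for even $l$ and $\omega_l=\mathrm i$ for odd $l$. Fix a smooth $p:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $p(t)^2+p(t-1)^2=1$ on $[0,1]$. Define
$$\Phi_j(x)=\sum_{l\in\mathbb Z}\alpha_j(l)\,\omega_l\,p(Mx-l).$$
At any point at most two terms are nonzero, one real and one imaginary, so $|\Phi_j|=1$. Hence $\Phi_j=e^{\mathrm iF_j}$, with $F_j(0)\in[0,2\pi)$ and $F_j'=\operatorname{Im}(\overline{\Phi_j}\Phi_j')$. It follows that $\|F_j\|_\tau\le CM^\tau$ on $[0,1]$. Write $F(x)=\sum_jF_j(x_j)$.

*From equations to observations.* Given an equation, append a fair bit to the indices of each coordinate. This yields independent uniform $l_1,\dots,l_d$ in $\{0,\dots,M-1\}$. Draw $t_j$ uniformly in $[-1,1]$, and let $X_j=(l_j+t_j)/M$ modulo one. Draw a label $Y^0$ with mean
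$$(-1)^y\operatorname{Re}\prod_j\omega_{l_j}\,p(t_j).$$
Then $X$ is uniform, and given $X$ the $2^d$ possible vectors $(l_j)$ are equally likely. In the planted model, given the unknowns,
$$\mathbb E[Y^0\mid X]=2^{-d-1}\operatorname{Re}\prod_j\Phi_j(X_j)=2^{-d-1}\cos F(X).$$
In the null model, $Y^0$ is fair and independent of $X$. Let $A^0$ be the functional $A$ for the law of $(X,Y^0)$.

*Dilution.* Put $\epsilon=N^{-\tau H-1}$, $\delta=\epsilon^\beta$ and $n=\lfloor m/(4\delta)\rfloor$. Let each training observation be, with probability $\delta$, a pair $(X,Y^0)$ made from a new equation. Otherwise, let it be a uniform point with a fair label. With high probability this uses at most $m/2$ equations.

In the planted model the design is uniform and
$$\eta=G(\epsilon F),\qquad G(t)=\tfrac12+2^{-d-2}\delta\cos(t/\epsilon).$$
Here $\|G\|_\beta\le1$, and $\epsilon F\in\mathcal S$ for large $N$. Suppose that an efficient procedure has exponent larger than $\beta\tau/(\beta\tau+d/2)$. For small $\gamma$ and large $H$, its expected excess risk is then $o(\delta)$. Since $A=\delta A^0$, we get
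$$A^0(\hat s)\ge A^0(\eta)-o_P(1)\ge2^{-d-2}\operatorname{Var}(\cos F(X))-o_P(1).$$

*The variance.* Condition on $X_2,\dots,X_d$ and on the interval $[l/M,(l+1)/M]$ containing $X_1$. Then $\cos F(X)=u\,p(t)+v\,p(t-1)$, with $u^2+v^2=1$ and $t$ uniform on $[0,1]$. The functions $1$, $p(t)$ and $p(t-1)$ are linearly independent, because an arc of a circle does not lie on a line. So this conditional variance, and hence $\operatorname{Var}(\cos F(X))$, is bounded below by a positive constant depending only on $p$.

Thus $A^0(\hat s)\ge1/C$ with high probability in the planted model, while $A^0(\hat s)=0$ in the null model. The remaining $m/2$ equations estimate $A^0(\hat s)$ within $o_P(1)$. This contradicts LPN(0). $\square$
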